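# On the Size of Sure Confidence Sets for the Intensity of Point Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study confidence sets for the intensity that are valid for all non-internally correlated point processes, that is, when only the first two moments are those of a Poisson process. We first give computable finite-sample intervals which, for wavelet coefficients and large counts, are shorter by a factor $\sqrt2$ than those based on inferential sequences. We then determine the smallest fixed radius over all procedures, randomized or not, as the expected number of events grows. Here the intensity is periodic, with known bounds on its size and smoothness, and the error probability is a fixed $\delta<1/2$. Exact constants are obtained for wavelet coefficients and for $L^2$ balls on Sobolev classes. For $\delta$ below explicit limits, they are also obtained for pointwise intervals on Hölder classes and simultaneous bands on Sobolev classes. Hölder bands are determined up to a constant factor, which is about two at the usual levels.

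**Keywords.** Confidence bands, exact minimax constants, intensity, non-internally correlated point processes, sure inference, threshold, wavelets.

## 1. Introduction

This article concerns confidence statements about the intensity $p$ of a point process $N$ whose counts in disjoint sets are uncorrelated. De Miranda and Morettin (2006, 2011) call such a process non-internally correlated (NIC), and call an inference *sure* when it uses no further distributional information. Their central result (Theorems 3.2, 3.3, 4.3, 4.5 and 5.5 of the 2006 report) can be summarized as follows. Let $X=\int g\,dN$ be an empirical wavelet coefficient, or the value at a point of a linear wavelet estimator with finitely many scales. With $V_i=\int g^{2^i}p$ and $\hat V_i=\int g^{2^i}dN$,

$$P\Big\{|X-EX|\le\lambda_1\sqrt{\hat V_1+\lambda_2\sqrt{\hat V_2+\cdots+\lambda_m\sqrt{V_m}}}\Big\}\ge1-\sum_{i=1}^m\lambda_i^{-2}.\tag{1}$$

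They bound the bias separately, in $L^2$, for Hölder intensities. The interval (1) contains the unknown $V_m$, covers $EX$ rather than a value of $p$, and treats one point at a time. It also leaves open how small a sure confidence set can be.

Later work on wavelet estimation of intensities includes Reynaud-Bouret and Rivoirard (2010) and Taleb and Cohen (2018), whose guarantees are for Poisson processes. In Gaussian models, exact or nearly exact constants are due to Pinsker (1980), Korostelev (1993) and Donoho (1994). Under moment assumptions on the noise, Marteau and Sapatinas (2016) study testing rates and Krivosheev (2021) studies mean square recovery. We know of no earlier result on the optimal size of confidence sets in the NIC class.

We improve (1) in two steps. Theorem 4.1 removes $V_m$, allows for bias and halves the leading term of the error probability. Theorem 3.1, the main result, then gives asymptotically matching upper and lower bounds over all procedures, for periodic intensities with known size and smoothness bounds. Its constants are exact for wavelet functionals and Sobolev balls. Under explicit restrictions on the error probability $\delta$, they are also exact for Hölder intervals and Sobolev bands. For Hölder bands a constant factor remains undetermined. The optimal Sobolev band comes from a new threshold rule, and its width depends on $\delta$ through $1-\sqrt{1-2\delta}$.

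Several ingredients are borrowed. Halving Chebyshev's bound by adding a uniform variable is due to Huber (2019). Overestimating the variance from the data follows Reynaud-Bouret and Rivoirard (2010). The use of optimal recovery follows Donoho (1994), and the extremal problems with inexact Fourier data are of the type studied by Magaril-Il'yaev and Osipenko (2004). Pointwise comparison of estimators of different resolutions appears in Lepski, Mammen and Spokoiny (1997). For balls we use Pinsker's weights and prior. Our least favourable processes develop the cell construction of Baddeley and Silverman (1984), using the dithered rounding described by Gray and Stockham (1993).

Section 2 gives the background and Section 3 states the main theorem. Linear procedures are treated in Section 4 and thresholding in Section 5. Section 6 contains the lower bounds, and Section 7 an example and final comments.

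## 2. Background

### 2.1. Notation

The observation window is rescaled to $\mathbb T=[0,1)$ and viewed as a circle, with distance $|x-y|$. Functions on $\mathbb T$ are real valued, with Fourier coefficients $c_k(g)=\int g(x)e^{-2\pi ikx}dx$. The symbol $[g]$ denotes one of the seminorms

$$\sup_{x\ne y}\frac{|g(x)-g(y)|}{|x-y|^\alpha}\quad(\text{Hölder},\ 0<\alpha\le1),\qquad\Big(\sum_k(2\pi|k|)^{2s}|c_k(g)|^2\Big)^{1/2}\quad(\text{Sobolev},\ s>1/2),$$

defined on continuous functions. We write $a_n\sim b_n$ if $a_n/b_n\to1$, and $a_n\asymp b_n$ if this ratio stays between positive constants.

### 2.2. Linear estimators

Put $\hat c_k=\int e^{-2\pi ikx}dN(x)$ and $\xi_k=\hat c_k-c_k(p)$. For a summable sequence $w$ with $w_{-k}=\bar w_k$, let

$$\hat p_w(x)=\sum_kw_k\hat c_ke^{2\pi ikx},\qquad p_w=E\hat p_w,\qquad\Xi_w=\hat p_w-p_w.$$

Wavelets enter through the functionals $\int gp$. For bounded orthonormal wavelets $\psi_j$, the choice $g=\psi_j$ gives a coefficient of $p$. A finite sum $g=\sum_j\psi_j(t)\psi_j$ gives the wavelet approximation of $p$ at $t$.

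## 3. Assumptions and Optimal Sure Inference

### 3.1. Assumptions

**Assumption NIC.** The process $N$ has an integrable intensity $p$ and, for every bounded Borel function $g$,

$$E\int g\,dN=\int gp,\qquad\operatorname{Var}\int g\,dN=\int g^2p.\tag{2}$$

By Propositions 3.1 and 3.3 of de Miranda and Morettin (2006), this holds for the processes to which (1) applies. It implies $E|\xi_k|^2=\int p$.

Fix $L>0$ and one of the two seminorms, and put $K=nL$. Let $\mathcal P_n$ be the set of laws satisfying (2) with

$$0\le p\le n,\qquad[p]\le K.$$

We observe a single trajectory.

### 3.2. The sure radius

**Definition 3.1.** *Let the target $\theta(p)$ be a real number, or the function $p$ with a specified norm. The sure radius $R_n$ is the infimum of the numbers $r$ for which some estimator $\tilde\theta$, possibly randomized, satisfies $P\{\|\tilde\theta-\theta(p)\|\le r\}\ge1-\delta$ for all $P\in\mathcal P_n$.*

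For the Hölder seminorm define

$$\omega(\varepsilon)=\sup\{g(0):[g]\le L,\ |c_k(g)|\le\varepsilon\text{ for all }k\}.$$

Proposition 4.2 shows that $1\le\omega(\varepsilon)/(L\varepsilon^\alpha)^{1/(\alpha+1)}\le2$ for small $\varepsilon$.

**Theorem 3.1.** (On the size of sure confidence sets.) *Fix $0<\delta<1/2$ and put $\delta_*=1-\sqrt{1-2\delta}$. As $n\to\infty$, the following hold.*

(i) *(Wavelet functionals.) Let $g$ be a fixed bounded Borel function with $\|g\|_2>0$. For either seminorm and the target $\int gp$,*
$$R_n/n\sim\|g\|_2\,(2n\delta)^{-1/2}.$$

(ii) *(Hölder intervals.) If $\delta\le1/(4\alpha+2)$, then for the target $p(x_0)$,*
$$R_n/n\sim L^{\frac1{2\alpha+1}}\Big(\frac{(\alpha+1)(2\alpha+1)(1-2\delta)}{8\alpha^2n\delta}\Big)^{\frac\alpha{2\alpha+1}}.$$

(iii) *(Hölder bands.) In the supremum norm,*
$$(\tfrac12-o(1))\,\omega\big((n\delta_*)^{-1/2}\big)\le R_n/n\le\omega\big((n\delta)^{-1/2}\big).$$

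(iv) *(Sobolev bands.) Let*
$$\Phi(y)=\frac{2s}{2s-1}\Big(\frac{(4s^2-1)L^2}{8s(2\pi)^{2s}}\Big)^{\frac1{2s+1}}y^{-\frac{2s-1}{4s+2}}.$$
*In the supremum norm, $(1-o(1))\Phi(n\delta_*)\le R_n/n\le(1+o(1))\Phi(n\delta)$. Moreover,*
$$R_n/n\sim\Phi(n\delta_*)$$
*whenever*
$$\delta\le\frac38\quad\text{and}\quad(2s-1)\Big(\sqrt{\frac2{2-\delta_*}}-1\Big)\Big(\frac{2-\delta_*}{1-\delta_*}\Big)^{2s-1}<1.\tag{3}$$

(v) *(Sobolev balls.) In the $L^2$ norm,*
$$R_n/n\sim\big((2s+1)L^2\big)^{\frac1{4s+2}}\Big(\frac s{\pi(s+1)n\delta}\Big)^{\frac s{2s+1}}.$$

The upper bounds are proved in Sections 4 and 5, and the lower bounds in Section 6.

For each $s$, condition (3) holds for all small $\delta$. Its left side increases with $s$ and $\delta$, and is below $0.94$ at $s=5/2$, $\delta=0.05$. So (3) covers all $\delta\le0.05$ when $s\le5/2$. The expression in (v) is Pinsker's bound with sample size $n\delta$.

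## 4. Estimation of the Intensity

### 4.1. Intervals

The first result needs neither smoothness nor an upper bound for $p$.

**Theorem 4.1.** (A computable sure interval.) *Let $N$ satisfy (2), let $g$ be bounded and Borel, and put $X=\int g\,dN$. Suppose $|EX-\theta|\le b$. Fix $c\in[0,b]$ and $\lambda,\kappa>0$, and define*

$$\bar\sigma=\frac{\kappa\|g\|_\infty}2+\Big(\int g^2dN+\frac{\kappa^2\|g\|_\infty^2}4\Big)^{1/2},\qquad\rho=\lambda\sqrt{\bar\sigma^2+(b-c)^2}.$$

*If $U$ is uniform on $[-1/2,1/2]$ and independent of $N$, then*

$$P\{|X+\rho U-\theta|\le c+\rho\}\ge1-\frac1{2\lambda^2}-\frac1{\kappa^2}.$$

*If $\bar\sigma$ is replaced by a constant $\sigma\ge(\operatorname{Var}X)^{1/2}$, the term $\kappa^{-2}$ can be omitted.*

**Proof.** Let $V=\int g^2p$. By (2), $\int g^2dN$ has mean $V$ and variance at most $\|g\|_\infty^2V$. Hence, with probability at least $1-\kappa^{-2}$,
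$$V\le\int g^2dN+\kappa\|g\|_\infty\sqrt V,$$
which gives $\sqrt V\le\bar\sigma$.

The interval has endpoints $X-c-\rho(1-U)$ and $X+c+\rho(1+U)$, so it grows with $\rho$. It is therefore enough to bound the error probability by $1/(2\lambda^2)$ when $\rho=\lambda\sqrt{V+(b-c)^2}$. The case $\rho=0$ is trivial.

Put $Y=(|X-\theta|-c)_+/\rho$. Given $X$, the error probability is $\min\{1,(Y-\frac12)_+\}\le Y^2/2$. Let $c'$ be the point of $[-c,c]$ nearest to $EX-\theta$. Then
$$\rho^2EY^2\le E(X-\theta-c')^2\le V+(b-c)^2,$$
and the claim follows. ■

Take $b=c=0$, and suppose that $\sqrt V/\|g\|_\infty\to\infty$. If $\kappa\to\infty$ and $\kappa\|g\|_\infty=o(\sqrt V)$, the half-length at level $1-\delta$ is $(1+o_P(1))\sqrt{V/(2\delta)}$. In (1) it is at least $(1+o_P(1))\sqrt{V/\delta}$.

**Proposition 4.1.** *The upper bounds in Theorem 3.1 (i) and (ii) hold.*

**Proof.** We use Theorem 4.1 with $\lambda^2=1/(2\delta)$. For (i), take $b=c=0$ and $\sigma=\sqrt n\|g\|_2$.

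For (ii), consider $f(x)=(t-K|x-x_0|^\alpha)_+$, where $h=(t/K)^{1/\alpha}\le1/2$. Then
$$\int f=\frac{2\alpha ht}{\alpha+1},\qquad\|f\|_2^2=\frac{4\alpha^2ht^2}{(\alpha+1)(2\alpha+1)}.$$
Thus $\|f\|_2=\varepsilon$ when

$$t=K^{\frac1{2\alpha+1}}\Big(\frac{(\alpha+1)(2\alpha+1)\varepsilon^2}{4\alpha^2}\Big)^{\frac\alpha{2\alpha+1}}.\tag{4}$$

Choose $\varepsilon=z\sqrt n$ with $z^2=\lambda^2-1$, so that $h\to0$. Let $g=f/\int f$ and $\sigma=\sqrt n\|g\|_2$. We have
$$z\sigma=\int gf=\frac{2\alpha t}{2\alpha+1},\qquad|EX-p(x_0)|\le\int g\,(t-f)=\frac t{2\alpha+1}=:b.$$
The restriction on $\delta$ says that $z^2\ge2\alpha$, so $c=b-\sigma/z$ is nonnegative. The half-length is $c+\sigma(1+z^2)/z=b+z\sigma=t$, which is the value asserted in (ii). ■

### 4.2. Bands and balls

**Theorem 4.2.** (A computable simultaneous band.) *Let $N$ satisfy (2), and suppose $\|p-p_w\|_\infty\le b$. For $\lambda,\kappa>0$ put $\bar\sigma=\kappa/2+(N(\mathbb T)+\kappa^2/4)^{1/2}$. Then*
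$$P\Big\{\|\hat p_w-p\|_\infty\le b+\lambda\bar\sigma\sum|w_k|\Big\}\ge1-\lambda^{-2}-\kappa^{-2}.$$
*If $\int p\le n$, one may replace $\bar\sigma$ by $\sqrt n$ and omit $\kappa^{-2}$.*

**Proof.** Since $\|\Xi_w\|_\infty\le\sum|w_k||\xi_k|$, Minkowski's inequality gives

$$E\|\Xi_w\|_\infty^2\le\Big(\sum|w_k|\Big)^2\int p.\tag{5}$$

Apply Markov's inequality, together with the first step of the proof of Theorem 4.1 for $g=1$. ■

**Proposition 4.2.** *The upper bound in Theorem 3.1 (iii) holds. For small $\varepsilon$ we have $1\le\omega(\varepsilon)/(L\varepsilon^\alpha)^{1/(\alpha+1)}\le2$. As $\varepsilon\to0$, the functions admitted in the definition of $\omega(\varepsilon)$ satisfy $\|g\|_2=o(\omega(\varepsilon))$ uniformly.*

**Proof.** By homogeneity,
$$|g(0)|\le\omega(\varepsilon)\max\{\sup_k|c_k(g)|/\varepsilon,\ [g]/L\}.$$
The map $g\mapsto((c_k(g))_k,g)$ embeds the Hölder space in the product of the real space of Hermitian null sequences with the Hölder space. Extend $g\mapsto g(0)$ to this product by the Hahn–Banach theorem. We obtain a summable Hermitian $w$ and a number $b_0\ge0$ such that
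$$\Big|g(0)-\sum w_kc_k(g)\Big|\le b_0[g]/L,\qquad b_0+\varepsilon\sum|w_k|\le\omega(\varepsilon).$$
Applied to the translates of $p$, this gives $\|p-p_w\|_\infty\le nb_0$. Theorem 4.2 with $\lambda=\delta^{-1/2}$ and $\varepsilon=(n\delta)^{-1/2}$ proves the upper bound.

The triangular density of half-width $h\le1/2$ has Fourier coefficients in $[0,1]$ with sum $1/h$. Comparing an admissible $g$ with its convolution by this density gives
$$g(0)\le\varepsilon/h+Lh^\alpha,\qquad\|g\|_2\le\varepsilon h^{-1/2}+Lh^\alpha.$$
The choice $h=(\varepsilon/L)^{1/(\alpha+1)}$ bounds $\omega$ from above. For the same $h$, the function $L(h^\alpha-|x|^\alpha)_+$ has integral at most $\varepsilon$, so it is admissible and bounds $\omega$ from below. Finally, $h=\varepsilon^{2/(2\alpha+1)}$ gives $\|g\|_2=O(\varepsilon^{2\alpha/(2\alpha+1)})=o(\omega(\varepsilon))$. ■

**Proposition 4.3.** *The upper bound in Theorem 3.1 (v) holds.*

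**Proof.** Fix $0<m<\delta$, put $\varepsilon^2=n/m$, and define $W\asymp n^{1/(2s+1)}$ by

$$K^2=\varepsilon^2(2\pi W)^{2s}\frac{2sW}{(s+1)(2s+1)}.\tag{6}$$

For $w_k=(1-(|k|/W)^s)_+$ we have $\|p_w-p\|_2\le b:=K(2\pi W)^{-s}\asymp\sqrt{nW}$. By Markov's inequality, with probability at least $1-m$,
$$\|\Xi_w\|_2^2\le\varepsilon^2\sum w_k^2\sim\frac{4s^2\varepsilon^2W}{(s+1)(2s+1)}.$$
By (2), $\langle p_w-p,\Xi_w\rangle$ has mean zero and variance at most $nb^2=o(b^4)$. Hence, with probability at least $1-m-o(1)$, uniformly on $\mathcal P_n$, the squared error is at most $1+o(1)$ times

$$\frac{2s\varepsilon^2W}{s+1}=\big((2s+1)K^2\big)^{\frac1{2s+1}}\Big(\frac{s\varepsilon^2}{\pi(s+1)}\Big)^{\frac{2s}{2s+1}}.\tag{7}$$

Let $m\uparrow\delta$. ■

## 5. Estimation Under Thresholding

Theorem 4.2 adds the largest bias to the largest noise. On a Sobolev class the bias can be large at only a few places, where the noise is unlikely to be large. We use this to halve the sum. All estimates in this section are uniform on $\mathcal P_n$, and $n$ is large.

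### 5.1. Localization of the bias

Fix $0<m\le1/2$ and put $\varepsilon^2=n/m$, $\ell=\log n$ and $M=(2-m)/(1-m)\in(2,3]$. Define $W\asymp n^{1/(2s+1)}$ by

$$K^2=\varepsilon^2(2\pi W)^{2s}\frac{8sW}{4s^2-1}.\tag{8}$$

Let $w_k=(1-(|k|/W)^{2s})_+$ and
$$a=\varepsilon\sum w_k,\qquad b=K\Big(\sum_{k\ne0}\frac{(1-w_k)^2}{(2\pi|k|)^{2s}}\Big)^{1/2},\qquad h=p-p_w.$$
The Cauchy–Schwarz inequality gives $\|h\|_\infty\le b$. Define $w',b',h'$ in the same way, with $W/M$ in place of $W$. By Riemann sums,

$$a\sim\frac{4s\varepsilon W}{2s+1},\qquad b\sim\frac{2a}{2s-1},\qquad b'\sim M^{s-1/2}b,\qquad\frac{a+b}2\sim\frac{2s\varepsilon W}{2s-1}=n\Phi(nm).\tag{9}$$

We measure the noise by
$$Z=\frac{\sum w_k|\xi_k|^2}{\varepsilon^2\sum w_k},\qquad EZ\le m.$$
Since $w'\le w$ and $\sum w'_k\sim M^{-1}\sum w_k$, Cauchy–Schwarz also gives

$$\|\Xi_w\|_\infty^2\le a^2Z,\qquad\|\Xi_{w'}\|_\infty^2\le(1+o(1))a^2Z/M.\tag{10}$$

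Call points *separated* if their mutual distances are at least $\ell/W$.

**Lemma 5.1.** *For at most three separated points, $\sum_i\Xi_w(x_i)^2\le(1+o(1))a^2Z$. For separated $x,y$,*
$$\frac{h(x)^2}{b^2}+\frac{h(y)^2}{b^2}\le1+o(1),\qquad\frac{h(x)^2}{b^2}+\frac{h'(y)^2}{b'^2}\le1+o(1).$$

**Proof.** For a summable sequence $y_k$, summation by parts gives
$$\Big|\sum y_ke^{2\pi ikx}\Big|\le\frac{\sum|y_{k+1}-y_k|}{4|x|}.$$
Taking $y_k=w_k$ shows that the normalized vectors $(\sqrt{w_k}e^{2\pi ikx_i})_k$ have Gram matrix $I+O(1/\ell)$. Pairing them with $(\sqrt{w_k}\xi_k)_k$ proves the first claim.

Next take $y_k=(1-w_k)(1-w'_k)(2\pi|k|)^{-2s}$, with $y_0=0$. This sequence is unimodal in $|k|$, so its variation is $O(W^{-2s})$. The vectors
$$\big((1-w_k)(2\pi|k|)^{-s}e^{2\pi ikx}\big)_{k\ne0},\qquad\big((1-w'_k)(2\pi|k|)^{-s}e^{2\pi iky}\big)_{k\ne0}$$
have norms $b/K$ and $b'/K$, both of order $W^{1/2-s}$. Their normalized inner product is therefore $O(1/\ell)$. Pair them with $((2\pi|k|)^sc_k(p))_k$, whose norm is at most $K$, to get the last claim. The remaining claim follows on replacing $w'$ by $w$. ■

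Let $\hat p_c$ and $\hat p_f$ be the coarse and fine estimators with weights $1\{|k|\le W/\ell\}$ and $1\{|k|\le D\}$, where $D=\lceil W\ell\rceil$. Put
$$u=\hat p_w-\hat p_c,\qquad u'=\hat p_{w'}-\hat p_c,\qquad v=\hat p_f-\hat p_c.$$

**Lemma 5.2.** *There are a non-random set $B\subset\mathbb T$, depending on $p$, and an event $G$ of probability $1-o(1)$, on which the following hold. Here $\approx$ means equality up to a uniform, non-random error bound that is $o(a)$.*

(a) *Outside $B$: $\hat p_c\approx p$, $u\approx\Xi_w$ and $u'\approx\Xi_{w'}$.*

(b) *Within distance $3\ell/W$ of $B$: $\hat p_f\approx p$, $u\approx Eu$, $v\approx Ev$, $v-u\approx h$ and $v-u'\approx h'$.*

**Proof.** Put $e=a/\sqrt\ell$ and divide $\mathbb T$ into $D$ equal arcs. On each arc $I$, a smooth function $T$ satisfies

$$\sup_IT^2\le2D\int_IT^2+D^{-1}\int_I(dT/dx)^2.\tag{11}$$

For a trigonometric polynomial of degree at most $D$, it follows that $\sum_I\sup_IT^2\le(2+4\pi^2)D\|T\|_2^2$.

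Let $B$ be the union of the arcs on which one of $|Eu|,|Eu'|,|Ev|$ exceeds $e$ somewhere. Each of the four estimators has $L^2$ bias $O(K(\ell/W)^s)$, so these three polynomials have $L^2$ norms of at most this order. By (8), $B$ consists of $O(\ell^{2s+2})$ arcs. Its $3\ell/W$-neighbourhood is covered by $O(\ell^{2s+4})$ arcs.

By (2) and (11), the noise $\Xi$ of each estimator satisfies $E\sup_I\Xi^2=O(nD)$. So all four noises are at most $e$ on this neighbourhood, except with probability $O(\ell^{2s+6}/W)$. By (5), the noise of $\hat p_c$ is at most $e$ everywhere, except with probability $O(1/\ell)$. These bounds define $G$.

Finally, $\|p-E\hat p_f\|_\infty=O(KD^{1/2-s})=o(a)$. Both assertions follow. ■

### 5.2. Bands for the threshold estimators

Fix $\eta>0$. Let $\tau$ be uniform on $[0,\eta a]$ and independent of $N$, and put
$$H=a+b+3\eta a+\tau,\qquad r=(a+b)/2+3\eta a.$$
Call $x$ a *conflict* if $|v(x)|>H$. For a threshold $A$, define

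$$T[u,A](x)=\begin{cases}\frac12(\hat p_c(x)+\hat p_f(x))&\text{if }x\text{ is not a conflict},\\ \hat p_f(x)&\text{if }x\text{ is a conflict and }|u(x)|\ge A,\\ \hat p_c(x)&\text{otherwise}.\end{cases}$$

We say that an estimator *succeeds* if it is within $r$ of $p$.

On $G$, at every point one of $\hat p_c,\hat p_f$ is within $o(a)$ of $p$. Thus $T[u,A]$ succeeds at every point that is not a conflict. It succeeds at a conflict if it selects $\hat p_f$ when the point is in $B$, and $\hat p_c$ when it is outside $B$. Also, by Lemma 5.2 (b),

$$|u(x)|>(1+2\eta)a\quad\text{at every conflict }x\in B.\tag{12}$$

The same holds for $u'$ at those conflicts in $B$ where $|h'|\le b$.

**Proposition 5.1.** *For Sobolev bands, $R_n/n\le(1+o(1))\Phi(n\delta)$.*

**Proof.** By (10), (12) and Lemma 5.2 (a), $T[u,(1+\eta)a]$ succeeds everywhere on $G\cap\{Z\le1\}$. This event has probability at least $1-m-o(1)$. Use (9), and let $m\uparrow\delta$ and $\eta\downarrow0$. ■

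To reach $\delta_*$ we randomize the borderline decisions. A true conflict that is borderline uses up almost all of the seminorm, so there can be only one such place.

**Theorem 5.1.** (The optimal band.) *Under (3), $R_n/n\le(1+o(1))\Phi(n\delta_*)$.*

**Proof.** Take $m<\delta_*$ and put
$$\gamma=m/2,\qquad A=a(1-\gamma)^{-1/2}+2\eta a-\tau,\qquad\beta=1-(s-\tfrac12)\big((1-\gamma)^{-1/2}-1\big).$$
Condition (3) gives $2(1-\beta)M^{2s-1}<1$. Consequently

$$(1-\beta^2)M^{2s-1}<1,\qquad\beta>3/4.\tag{13}$$

The second inequality follows from $M>2$ when $s\ge1$, and from $\gamma\le1/4$ when $s<1$.

*The estimator.* Call a conflict $x$ *doubtful* if $(1+\eta)a<|u(x)|<A$. The doubtful points form an open set. Running through a fixed enumeration of the rationals, greedily select separated doubtful points $x_1,\dots,x_k$. Every doubtful point is within $\ell/W$ of one of them.

Let $\tilde p_0=T[u,A]$. For $1\le i\le k$, let $\tilde p_i$ equal $\hat p_f$ within distance $2\ell/W$ of $x_i$, and $T[u',(1+\eta)a]$ elsewhere. Using independent randomization, proceed as follows:

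- If $k=0$, use $\tilde p_0$.
- If $k=1$, use $\tilde p_0$ with probability $\gamma$ and $\tilde p_1$ otherwise.
- If $k\ge2$, choose uniformly among $\tilde p_1,\dots,\tilde p_k$.

Let $F$ be the probability of failure given $(N,\tau)$. We bound $F$ on $G$. By Lemmas 5.1 and 5.2 (a),

$$\text{if }j\le3\text{ of the }x_i\text{ lie outside }B,\text{ then }Z\ge j.\tag{14}$$

*Case 1: $B$ contains no doubtful point.* By (12), $\tilde p_0$ succeeds on $B$. By (10), it succeeds outside $B$ if $Z\le1/(1-\gamma)$. If $Z<1$, then $k=0$ by (14), so $F=0$. If $1\le Z\le1/(1-\gamma)$, then $k\le1$, so $F\le1-\gamma$. Therefore, for all values of $Z$,

$$F\le(1-\gamma)Z.\tag{15}$$

*Case 2: $B$ contains a doubtful point $x^*$.* We claim that

$$F\le\gamma+(\tfrac12-\gamma)Z.\tag{16}$$

The right side equals $1$ at $Z=M$, so assume $Z<M$. At each doubtful point of $B$,
$$|h|\ge H-A-o(a)\ge\beta b,$$
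by (9). Since $2\beta^2>1$, Lemma 5.1 shows that at most one $x_i$ lies in $B$. As $M\le3$, (14) gives $k\le3$ and $Z\ge k-1$.

Choose $i$ with $|x_i-x^*|\le\ell/W$. Then $\tilde p_i$ succeeds within $2\ell/W$ of $x_i$, by Lemma 5.2 (b). Any other point $y$ is separated from $x^*$, so Lemma 5.1, (9) and (13) give $|h'(y)|\le b$. If $y\in B$ is a conflict, (12) for $u'$ shows that $\hat p_f$ is selected. If $y\notin B$, then $|u'(y)|<(1+\eta)a$ by (10), so $\hat p_c$ is selected in case of conflict. Thus $\tilde p_i$ succeeds everywhere.

It follows that $F$ is at most $\gamma$, $1/2$ or $2/3$ for $k=1,2,3$ respectively. Since $Z\ge k-1$ and $\gamma\le1/4$, this proves (16).

*Conclusion.* We must check that the case which occurs is essentially independent of $Z$. By (12), on $G$, Case 2 occurs exactly when $Y>\tau$, where
$$Y=\sup_{x\in B}\min\big\{|v(x)|-a-b-3\eta a,\ a(1-\gamma)^{-1/2}+2\eta a-|u(x)|\big\}.$$
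Let $Y_0$ be the non-random number obtained by replacing $u,v$ with their means. Both are $-\infty$ if $B$ is empty, and otherwise $Y\approx Y_0$. Since $\tau$ is uniform on an interval of length $\eta a$, outside an event of probability $o(1)$ the case is decided by whether $Y_0>\tau$. That event is independent of $N$.

By (15), (16) and $EZ\le m$, the probability of failure is at most
$$\max\{(1-\gamma)m,\ \gamma+(\tfrac12-\gamma)m\}+o(1)=m-m^2/2+o(1).$$
This is eventually below $\delta=\delta_*-\delta_*^2/2$. Use (9), and let $m\uparrow\delta_*$ and $\eta\downarrow0$. ■

## 6. Lower Bounds

### 6.1. Construction of NIC processes

We show that a suitably bounded random perturbation of the intensity, with covariance below that of Poisson noise, can be placed inside a process that satisfies (2) exactly.

Let $d$ be the power of two in $[n/\log^2n,\,2n/\log^2n)$. Let $F_d$ be the Fejér probability density, with Fourier coefficients $(1-2|k|/d)_+$. For $0\le i<d$ define
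$$f_i(x)=F_d(x-i/d),\qquad(\mathsf Aq)_i=d^{-1}\int f_iq,\qquad Sq=F_d*F_d*q.$$
Averaging over the points $i/d$ integrates trigonometric polynomials of degree less than $d$ exactly. Hence

$$\sum_i(\mathsf Aq)_if_i=Sq,\qquad\sum_i(\mathsf Aq)_i^2\le\|q\|_2^2/d.\tag{17}$$

The operator $S$ preserves constant upper and lower bounds, and $[Sq]\le[q]$. If $[q]\le K$, then

$$\|Sq-q\|_\infty=O(n^{1-\alpha}\log^3n)\ \ (\text{Hölder}),\qquad\|Sq-q\|_2=O(Kd^{-\min(s,1)})=o(\sqrt n)\ \ (\text{Sobolev}).\tag{18}$$

The first bound follows from $\int F_d(x)|x|\,dx=O(d^{-1}\log d)$ and Jensen's inequality. The second is read from the Fourier coefficients.

To round a number $y\ge1$, write $y=j+t$ with $j$ an integer and $-1/2\le t<1/2$. Choose $j-1$, $j$ or $j+1$ with probabilities
$$\tfrac12(\tfrac12-t)^2,\qquad\tfrac34-t^2,\qquad\tfrac12(\tfrac12+t)^2.$$
The result has mean $y$ and variance exactly $1/4$.

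Given $y\in[1,\infty)^d$, round its coordinates independently to counts $C_i$. Then place $C_i$ independent points with density $f_i$, for each $i$. For $q\ge n/2$, let $Q_q$ be the law of this process when $y=\mathsf Aq$. For other $q$, let $Q_q$ be the law of the empty process.

**Lemma 6.1.** *Fix $0<\eta<1/8$ and let $n$ be large. Let $q$ be continuous, with $(1-2\eta)n\le q\le n$ and $[q]\le K$. Let $\zeta$ be a centred random continuous function such that*
$$\|\zeta\|_\infty\le n/4,\qquad E\langle\zeta,g\rangle^2\le(1-3\eta)n\|g\|_2^2\quad\text{for all }g.$$
*Then some $P\in\mathcal P_n$ has intensity $Sq$ and satisfies $P\ge(1-\eta)\,EQ_{q+\zeta}$.*

**Proof.** Put $\mu=\mathsf Aq$ and $\bar\mu=n/d\asymp\log^2n$. By (17), the covariance matrix $\Gamma$ of $\mathsf A\zeta$ is at most $(1-3\eta)\bar\mu I$. Therefore
$$\Delta=\eta^{-1}\big(\operatorname{diag}\mu-\tfrac14I-(1-\eta)\Gamma\big)$$
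is positive semidefinite, with diagonal entries at most $\bar\mu/\eta$.

Let $\mathsf H$ be a $d\times d$ Hadamard matrix and $\mathsf E$ a diagonal matrix of independent random signs. By Hoeffding's inequality and a union bound, for some value of $\mathsf E$ all entries of $\Delta^{1/2}\mathsf E\mathsf H$ have modulus at most
$$\sqrt{2\bar\mu\eta^{-1}\log(4d^2)}\le\bar\mu/4.$$
Let $\chi$ be a uniformly chosen column of this matrix, multiplied by an independent random sign. It is centred and has covariance $\Delta$.

Take $y=\mu+\mathsf A\zeta$ with probability $1-\eta$, and $y=\mu+\chi$ otherwise. All coordinates are at least $\bar\mu/2$. Let $P$ be the law of the process generated from $y$. It dominates $(1-\eta)EQ_{q+\zeta}$.

The counts have mean $\mu$ and covariance $(1-\eta)\Gamma+\eta\Delta+I/4=\operatorname{diag}\mu$. So the intensity is $p=\sum\mu_if_i=Sq$, and the second factorial moment density is
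$$\sum_{i,j}\big(EC_iC_j-1_{\{i=j\}}EC_i\big)f_i(x)f_j(x')=p(x)p(x').$$
This proves (2). ■

These processes are simple and have bounded product densities of orders one and two. They therefore also satisfy Assumptions A and B of de Miranda and Morettin (2006).

### 6.2. Optimality

**Theorem 6.1.** *All the lower bounds in Theorem 3.1 hold.*

**Proof.** Consider a procedure with radius $r$ and error probability at most $\delta$ on $\mathcal P_n$. Probabilities below include its randomization. The procedure cannot cover two targets at distance greater than $2r$ at the same time.

In each part we fix a number $\nu$, then a small $\eta$, and put $n_0=(1-\eta)n$. After letting $n\to\infty$, we let $\eta\downarrow0$ and then let $\nu$ decrease to the left end of its range. In (i)–(iv) all perturbations of $n_0$ have supremum norm $o(n)$, so the size conditions of Lemma 6.1 hold.

(i) Fix $\nu\in(2\delta,1)$, an integer $J$, and a trigonometric polynomial $f$ with $\|f\|_2=1$. Put $t^2=(1-3\eta)n/\nu$. Apply Lemma 6.1 to $q_j=n_0+2jtf$, $0\le j\le J$. Take $\zeta=\pm tf$ with probability $\nu/2$ each, and $\zeta=0$ otherwise.

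The laws with indices $j$ and $j+1$ both dominate $(1-\eta)(\nu/2)Q_{q_j+tf}$. If $r<t|\langle g,Sf\rangle|$, summing the error probabilities gives
$$(J+1)\delta\ge J(1-\eta)\nu/2,$$
which is false for large $J$ and small $\eta$. Thus $r\ge t|\langle g,Sf\rangle|$. Since $Sf\to f$, and $\langle g,f\rangle$ can be taken arbitrarily close to $\|g\|_2$, the bound follows.

(ii) Fix $\nu\in(2\delta,1)$. Take $f$ as in the proof of Proposition 4.1, with $\varepsilon^2=(1-3\eta)n(1-\nu)/\nu$ in (4). For $q_\pm=n_0\pm f$, let $\zeta_\pm=\mp f$ with probability $\nu$, and $\zeta_\pm=\pm\nu f/(1-\nu)$ otherwise. Then $\zeta_\pm$ is centred and
$$E\langle\zeta_\pm,g\rangle^2=\frac\nu{1-\nu}\langle f,g\rangle^2\le(1-3\eta)n\|g\|_2^2.$$
Both laws given by Lemma 6.1 dominate $(1-\eta)\nu Q_{n_0}$. As $(1-\eta)\nu>2\delta$, we must have $r\ge Sf(x_0)$. By (18), $Sf(x_0)\sim t$, and (4) gives the bound.

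(iii) and (iv). Fix $\nu\in(\delta_*,1)$ and put $\varepsilon^2=(1-3\eta)n/\nu$. We use a function $f$ with

$$[f]\le K,\qquad\sup_k|c_k(f)|\le\varepsilon,\qquad Sf(0)\sim f(0),\qquad\|f\|_2=o(f(0)).\tag{19}$$

In the Hölder case, take $n$ times a nearly extremal function for $\omega(\varepsilon/n)$. Then $f(0)\sim n\omega(\varepsilon/n)$, and (19) follows from Proposition 4.2 and (18).

In the Sobolev case, define $W$ by (8) and take $c_k(f)=\varepsilon\min\{1,(W/|k|)^{2s}\}$, with $c_0(f)=\varepsilon$. Riemann sums give
$$[f]\sim K,\qquad f(0)\sim\frac{4s\varepsilon W}{2s-1},\qquad\|f\|_2=O(\varepsilon\sqrt W).$$
Also $Sf(0)\sim f(0)$, because $W=o(d)$. Multiplying $f$ by a factor $1-o(1)$ ensures (19).

Suppose that $2r\le(1-\eta)f(0)$ for infinitely many $n$. Let $g_1,g_2$ be independent copies of a uniformly translated $f$ with a random sign. Let $\zeta=g_2$ with probability $\nu$, and $\zeta=0$ otherwise. It is centred, and
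$$E\langle\zeta,g\rangle^2=\nu\sum_k|c_k(f)|^2|c_k(g)|^2\le(1-3\eta)n\|g\|_2^2.$$
Apply Lemma 6.1 with this $\zeta$ to $q=n_0$ and to every value of $q=n_0+g_1$.

Let $\varphi$ be the probability of covering $n_0+Sg_1$ under $Q_{n_0+g_1}$, averaged over $g_1$. Covering this function excludes covering $n_0$, so the law with intensity $n_0$ gives

$$\delta\ge(1-\eta)\nu\varphi.\tag{20}$$

At the centre of $g_1$, the value of $Sg_2$ has mean square at most $\|f\|_2^2$. By (19), $\|Sg_1-Sg_2\|_\infty>2r$ with probability $1-o(1)$. The law $Q_{n_0+g_1+g_2}$ is symmetric in $g_1,g_2$, so under it the average probability of missing $n_0+Sg_1$ is at least $1/2-o(1)$. Hence

$$\delta\ge(1-\eta)\big((1-\nu)(1-\varphi)+\nu/2\big)-o(1).\tag{21}$$

Adding $1-\nu$ times (20) to $\nu$ times (21) gives
$$\delta\ge(1-\eta)(\nu-\nu^2/2)-o(1).$$
Since $\nu>\delta_*$, this is false for small $\eta$. Thus $r>(1-\eta)f(0)/2$ for large $n$, which gives both bounds.

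(v) Fix $\nu\in(\delta,1)$ and put $\varepsilon^2=(1-3\eta)n/\nu$. Define $W$ by (6), with $(1-\eta)K^2$ in place of $K^2$. Let $\phi_k$ be the real orthonormal trigonometric basis, indexed so that $\phi_k$ has frequency $|k|$. All sums below run over $\eta W\le|k|\le W$.

Take $\theta=\sum\theta_k\phi_k$ and $\zeta_0=\varepsilon\sum z_k\phi_k$, with independent coefficients
$$z_k\sim\mathcal N(0,1),\qquad\theta_k\sim\mathcal N\big(0,\varepsilon^2((W/|k|)^s-1)\big).$$
By (6), $E[\theta]^2\le(1-\eta+o(1))K^2$, and the variance of $[\theta]^2$ is $O(K^4/W)$. Both $\|\theta\|_\infty$ and $\|\zeta_0\|_\infty$ have mean $O(\varepsilon W)$, which is $o(n)$ since $s>1/2$. Hence, with probability $1-o(1)$,
$$[\theta]\le K,\qquad\|\theta\|_\infty\le\eta n,\qquad\|\zeta_0\|_\infty\le n/4.$$

For each $\theta$ satisfying the first two conditions, apply Lemma 6.1 to $q=n_0+\theta$. Take $\zeta=\zeta_01\{\|\zeta_0\|_\infty\le n/4\}$ with probability $\nu$, and $\zeta=0$ otherwise. Now run the estimator $\tilde p$ on data drawn from $Q_{n_0+\theta+\zeta_0}$. Averaging over $\theta$ and using (18), we find $r'=r+o(\sqrt n)$ such that

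$$\Pr\{\|\tilde p-n_0-\theta\|_2>r'\}\le\frac\delta{(1-\eta)\nu}+o(1).\tag{22}$$

In this experiment $\tilde p$ is a randomized function of $\theta+\zeta_0$. Given that sum, the $\theta_k$ are independent Gaussian variables with variances $\varepsilon^2w_k$, where $w_k=1-(|k|/W)^s$. By Anderson (1955), translating a centred Gaussian vector cannot increase its probability of lying in a symmetric convex set. So the left side of (22) is at least $\Pr\{\varepsilon^2\sum w_kz_k^2>r'^2\}$.

The sum $\sum w_kz_k^2$ has variance $O(W)$ and mean at least $(2s/(s+1)-2\eta-o(1))W$. The right side of (22) stays below one for small $\eta$. Therefore
$$r^2\ge\Big(\frac{2s}{s+1}-3\eta\Big)\varepsilon^2W$$
for large $n$, and (7) completes the proof. ■

## 7. An Example and Further Comments

The Dow Jones series analysed by de Miranda and Morettin (2006) has 558 events. Consider a 95% interval for the expected number of events, so that $g=1$. Formula (1) with $\lambda_1=5$, $\lambda_2=10$, and $V_2$ replaced by its estimate, has half-length about $141$. That replacement is not covered by (1). Theorem 4.1 with $\lambda^2=12.5$ and $\kappa=10$ divides the error probability in the same way. It gives a randomized interval of half-length about $103$, with guaranteed coverage.

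Periodicity is not needed in Theorem 4.1. Parts (i) and (ii) of Theorem 3.1 also hold for the ordinary Hölder class on $[0,1]$, with $x_0$ an interior point. Indeed, that class contains the periodic one, and the kernel in Proposition 4.1 is eventually supported inside the interval.

Our optimality statements concern sets of fixed radius and allow randomization. Expected length is a different criterion, for which see the random-length intervals of Ramdas and Manole (2023). We have not determined the exact constant for Hölder bands, nor those in (ii) and (iv) outside the stated ranges of $\delta$.
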